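# How Weak Can the Factor Be? Minimax Sample Sizes for Pre-processing the Lasso in a Gaussian One-Factor Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Han, Fang and Tang (2021) project the explanatory variables before running the Lasso. They prove that this secures the Irrepresentable Condition under pervasive factors when $k^3\log p=o(n)$, where $k$ is the sparsity. We determine how far these two requirements can be relaxed in a Gaussian model with one factor, bounded loadings, idiosyncratic variances in $[1/2,2]$ and $k\le p^{1/7}$. Suppose the squared norm of the loadings is at least $\ell$, where $\ell\le p/2$. The minimax sample size for sign recovery, over all left transformations computed from the design alone, is of order
$$k\log p+\min\Big\{\frac p{\ell^2},\ k\Big(\frac{p\log^2p}{\ell^2}\Big)^{1/3},\ k^2\log p\Big\}.$$
With unit idiosyncratic variances it is of order $k\log p+\min\{p/\ell^2,\,k^{3/2}\log p\}$. The lower bounds hold at every signal strength. For coefficients above a constant multiple of $\sigma\sqrt{k\log p/n}$, one orthogonal projection attains both rates. It uses $k$ but not $\ell$, and one of its steps is an exhaustive search.

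## 1. Introduction

Consider the linear model
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim N(0,\sigma^2I_n),$$
where $X$ is $n\times p$ and independent of $\varepsilon$, and $\beta$ has $k$ nonzero entries. The Lasso (Tibshirani, 1996) recovers the signs of $\beta$ essentially only under the Irrepresentable Condition (Zhao and Yu, 2006; Wainwright, 2009). A single latent factor in $X$ can break this condition.

A common remedy is to multiply $X$ and $Y$ on the left by a matrix computed from $X$. Examples are the Puffer transformation (Jia and Rohe, 2015), the decorrelation step of Wang et al. (2016), spectral transformations (Ćevid et al., 2020), and factor adjustment in linear models (Fan et al., 2020). Wauthier et al. (2013) and Nouraie and Muller (2026) compare methods of this kind.

Han, Fang and Tang (2021), henceforth HFT, introduced pre-processing with orthogonal decompositions (PROD). It replaces $X$ by $(I-P_Z)X$, where $P_Z$ projects onto the columns of a freely chosen matrix $Z$. In their Theorem 3, $Z$ holds the leading principal components of a factor model. They show that the irrepresentable constant tends to zero if $k=o(p^{1/3})$, $k^3\log p=o(n)$, and the factors are pervasive, meaning that their squared loadings sum to order $p$.

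We ask what the best choice of $Z$, or of any left transformation, can achieve when the squared loadings are only known to sum to at least $\ell$. For one Gaussian factor with bounded loadings, idiosyncratic variances in $[1/2,2]$ and $k\le p^{1/7}$, we find the required sample size up to constant factors. The answer has four regimes. In particular, when $k\log p\ll n\ll k^2\log p$, the factor strength that is necessary and sufficient is
$$\ell\ \asymp\ \sqrt{\frac pn}\ \min\Big\{1,\ \frac{k^{3/2}\log p}{n}\Big\}. \tag{1}$$
A diffuse factor becomes detectable at strength $\sqrt{p/n}$ (Onatski et al., 2013). Pre-processing needs this much strength until $n$ reaches $k^{3/2}\log p$, and needs less from then on. The optimal rule is a PROD in which $Z$ contains noisy copies of $O(k)$ columns of $X$.

Among related studies, Kelner et al. (2021) prove lower bounds for changes of basis in the parameter space, using ill-conditioned designs. Kelner et al. (2024) repair the Lasso under latent factors by rescaling the columns. They obtain prediction guarantees from order $k^2\log p$ observations and give evidence of a computational barrier in a larger class of designs. Chen et al. (2026) prove a $k^2$ lower bound when the signal and noise may depend on $X$. In our setting the signal is fixed, the eigenvalues of the covariance are at least $1/2$, and the lower bound does not restrict computation.

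Several ingredients are borrowed. An inactive variable with correlation of order $1/k$ to each active variable appears in Javanmard and Montanari (2013). Hiding one such row of a matrix is a lower-bound device of Ren et al. (2015). We also use ideas from sparse principal component detection (Berthet and Rigollet, 2013) and the truncated second moment method (Banks et al., 2018). Our projection shrinks columns unequally, in the spirit of the rescalings of Xue and Qu (2017) and Kelner et al. (2024).

Section 2 gives the setting, the lower bound and the construction. Section 3 discusses their scope. The proofs are in the Appendix.

We write $A'$ for the transpose, $x_j$ for column $j$ of $X$, and $\mathbf 1$ for the vector of ones. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and a subscript $-j$ deletes index $j$. Throughout, $L=\log p$. The letter $C$ denotes absolute constants that may change between lines, and $o(1)$ refers to $p\to\infty$.

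## 2. Methodology and Main Results

### 2.1 Irrepresentable Condition after Pre-processing

A *rule* is a positive semidefinite $n\times n$ matrix $W$ that is a measurable function of $X$ and of independent randomization. It defines the estimator
$$\hat\beta\in\arg\min_\theta\Big\{\frac1{2n}(Y-X\theta)'W(Y-X\theta)+\lambda\|\theta\|_1\Big\}. \tag{2}$$
Left multiplication by $F$ corresponds to $W=F'F$, and PROD to $W=I-P_Z$. We say that (2) *recovers the signs* if its minimizer is unique and has the same sign vector as $\beta$.

Let $S$ be the support of $\beta$ and $s=\operatorname{sign}(\beta_S)$. Define
$$a_j=(X_S'WX_S)^{-1}X_S'Wx_j,\qquad \mathrm{IC}_s(W)=\max_{j\notin S}|s'a_j|,\qquad \mathrm{IC}(W)=\max_{j\notin S}\|a_j\|_1 .$$
Both constants are infinite if $X_S'WX_S$ is singular. The first governs sign recovery. The second is its maximum over $s$, and is the quantity bounded in Condition 2 of HFT.

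### 2.2 Factor Strength

The design follows the model
$$X=fb'+K,\qquad f\sim N(0,I_n),\qquad K_j\sim N(0,d_jI_n),$$
where $f$ and the columns $K_j$ are independent. The rows of $X$ have covariance $\Sigma=bb'+\operatorname{diag}(d_j)$. We consider two classes:
$$\mathcal F(\ell)=\{(b,d):\ \|b\|_\infty\le1,\ \|b\|^2\ge\ell,\ \tfrac12\le d_j\le2\text{ for all }j\},$$
$$\mathcal F_1(\ell)=\{(b,d)\in\mathcal F(\ell):\ d_j=1\text{ for all }j\}.$$

**Assumption 1.** $1\le k\le p^{1/7}$ and $0\le\ell\le p/2$.

Put $\Lambda=p/\ell^2$, with $\Lambda=\infty$ if $\ell=0$. The critical sample size is $n_*=kL+h$, where
$$h=\begin{cases}\min\{\Lambda,\ k\Lambda^{1/3}L^{2/3},\ k^2L\}&\text{for }\mathcal F(\ell),\\[2pt] \min\{\Lambda,\ k^{3/2}L\}&\text{for }\mathcal F_1(\ell).\end{cases}$$
The table lists the order of $n_*$, from strong factors to weak ones.

| Range of $\Lambda=p/\ell^2$ | $\mathcal F(\ell)$ | $\mathcal F_1(\ell)$ |
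|---|---|---|
| $\Lambda\le kL$ | $kL$ | $kL$ |
| $kL\le\Lambda\le k^{3/2}L$ | $\Lambda$ | $\Lambda$ |
| $k^{3/2}L\le\Lambda\le k^3L$ | $k\Lambda^{1/3}L^{2/3}$ | $k^{3/2}L$ |
| $\Lambda\ge k^3L$ | $k^2L$ | $k^{3/2}L$ |

### 2.3 A Lower Bound for All Rules

**Theorem 1.** *For every $\alpha>0$ there are $c>0$ and $p_0$ with the following property. Let $p\ge p_0$ and let Assumption 1 hold. Fix either class and any rule $W$, which may depend on $k$ and $\ell$.*

*(i) If $n\le cn_*$, there are a design in the class and a set $S$ of size $k$ with $P(\mathrm{IC}_{\mathbf 1}(W)\le1)\le\alpha$. For this design, every $\beta\ge0$ with support $S$, and every $\sigma\ge0$,*
$$P\big(\text{(2) recovers the signs for some }\lambda>0\big)\le\tfrac12+\alpha .$$

*(ii) If $n\le c(n_*+k^2)$, there are a design in the class and a set $S$ of size $k$ with $P(\mathrm{IC}(W)\le1)\le\alpha$.*

The exponents have the following informal explanation. Give each active variable the loading $\mu$ and one inactive variable $j$ the loading $\tau$. Take $k\mu^2\le1$ and let $k\mu\tau$ be a large constant, so that $j$ violates the Irrepresentable Condition. Spread the remaining strength thinly over many other variables. The factor can then be noticed in four ways:

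1. The diffuse part is visible when $n\gtrsim\Lambda$.
2. The active set is visible as a sparse principal component when $nk\mu^4\gtrsim L$.
3. The correlations of $j$ with the active variables are visible when $n\mu^2\tau^2\gtrsim L$, that is, when $n\gtrsim k^2L$.
4. The total correlation of $j$ with the diffuse part is visible when $n^2\tau^4\gtrsim\Lambda L$.

Since $\mu\tau\asymp1/k$, the second and fourth can both be avoided while $n^3\lesssim k^3\Lambda L^2$. In $\mathcal F_1(\ell)$, the variance of $x_j$ also reveals $j$ when $n\tau^4\gtrsim L$. The same balance then gives $n^2\lesssim k^3L^2$.

Undetectability alone does not prove the theorem. A rule may adapt to every entry of $X$, and the diffuse part carries some information about $f$. Appendix A shows that neither helps.

### 2.4 PROD with Perturbed Components

Set aside the first $2n_0$ rows as two pilot samples of $n_0=\lfloor n/4\rfloor$ rows each. Call them $\hat X$ and $\check X$, and let $\hat\Sigma=\hat X'\hat X/n_0$ and $\check\Sigma=\check X'\check X/n_0$. We compute five scores $\psi\in[0,\infty)^p$. Each estimates the magnitudes $|b_j|$, up to scale, in some regime.

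- **Score 1.** $\psi_j=n_0^{-1/2}|v_j'\hat x_j|$, where $v_j$ is a leading unit eigenvector of $\hat X_{-j}\hat X_{-j}'$.
- **Score 2.** $\psi_j=|\sum_{i\ne j}\check\Sigma_{ji}\hat\zeta_i|$. Here $\hat\zeta$ maximizes $\sum_{i\ne i'}\zeta_i\zeta_{i'}\hat\Sigma_{ii'}$ over $\zeta\in\{-1,0,1\}^p$ with $k$ nonzero entries.
- **Score 3.** $\psi_j=(\sum_{i\ne j}\hat\Sigma_{ji}\check\Sigma_{ji})_+^{1/2}$.
- **Score 4.** $\psi_j=(\hat\Sigma_{jj}-1)_+^{1/2}$.
- **Score 5.** $\psi_j$ is the sum of the $k$ largest values of $|\hat\Sigma_{ji}|$, $i\ne j$.

Let $q=2^{22}k$; we have not optimized the constant. For each score, select the $q$ indices with the largest values, and let $\bar\psi$ be the average of these values. Give a selected index $j$ the weight
$$1+\min\{\psi_j/\bar\psi,\ \sqrt q\},$$
with $0/0=0$, and give the other indices weight zero. Let $t_j$ be the sum of the five weights of $j$, and let $T=\{j:t_j>0\}$.

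Finally, draw independent vectors $\gamma_j\sim N(0,I_n)$ and set
$$Z=\Big(e_1,\dots,e_{2n_0},\ \big(x_j+t_j^{-1/2}\gamma_j\big)_{j\in T}\Big). \tag{3}$$
The coordinate vectors $e_i$ remove the pilot rows. Each remaining column removes part of a variable, and removes more when the weight is larger. No variable is removed entirely, since it may be active.

**Theorem 2.** *There are absolute constants $C_1,C_2,C_3$ with the following property. Let Assumption 1 hold, fix either class, and suppose $n\ge C_1n_*$. Let $W=I-P_Z$ with $Z$ as in (3). The following hold with probability $1-o(1)$, uniformly over the class and over $\beta$ with $k$ nonzero entries.*

*(i) $\mathrm{IC}_s(W)\le1/2$.*

*(ii) If also $n\ge C_1k^2$, then $\mathrm{IC}(W)\le1/2$.*

*(iii) If $\sigma>0$, $\lambda=C_2\sigma\sqrt{L/n}$ and $\min_{i\in S}|\beta_i|\ge C_3\sigma\sqrt{kL/n}$, then (2) recovers the signs.*

The two theorems show that the minimax sample size is of order $n_*$ for sign recovery, and of order $n_*+k^2$ for Condition 2 of HFT. Solving $n\asymp n_*$ for $\ell$ in the class $\mathcal F(\ell)$ gives (1).

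Within the present model, Condition 2 therefore takes order $k^2+k\log p$ observations under a pervasive factor, in place of the $k^3\log p$ of HFT. With no assumption on the strength it takes order $k^2\log p$.

### 2.5 Minimum Signal Strength

HFT point out that a projection can make weak coefficients harder to find. Under the conditions of Theorem 2(iii), the proof gives
$$|\hat\beta_i-\beta_i|\le C(1+t_i)\,\sigma\sqrt{L/n},\qquad i\in S .$$
The weights satisfy $\max_it_i\le C\sqrt k$ and $\sum_it_i\le Ck$. The factor $\sqrt k$ in the signal condition thus comes only from the most heavily shrunken variables, and the $\ell_1$ error keeps the usual order $\sigma k\sqrt{L/n}$.

## 3. Discussions

### 3.1 Random Generations

Theorems 4 and 5 of HFT state that a matrix $Z$ of rank $\xi n$, drawn independently of $X$, multiplies the irrepresentable constant by $1-\xi$ in the limit. This conclusion does not hold. For Gaussian rows, $X'(I-P_Z)X$ has the same Wishart law as the Gram matrix of $(1-\xi)n$ unprocessed observations. For fixed $p$ and $\xi<1$, the limit is therefore unchanged.

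The expansion in the first lemma of their appendix omits the term
$$(X_S'X_S)^{-1}X_S'P_ZX_S(X_S'X_S)^{-1}X_S'x_j,$$
whose limit is $\xi\Sigma_{SS}^{-1}\Sigma_{Sj}$. Their results on principal components do not use that lemma.

### 3.2 The Cost of Ignoring the Response

Both classes satisfy a restricted eigenvalue condition once $n\ge CkL$ (Raskutti et al., 2010). Thresholding the Lasso then recovers the signs under a signal condition of the order in Theorem 2. If $b$ were known, our proof with the single score $\psi_j=|b_j|$ would also need only $n\ge CkL$. The term $h$ is the price of learning the transformation from $X$ alone and leaving the selection to the Lasso.

### 3.3 Computation and Limitations

Only Score 2 requires an exhaustive search. Without it, cases (a) and (e) of Lemma 5 give a polynomial-time rule that works when $n\ge C(kL+\min\{\Lambda,k^2L\})$. We do not know whether the rates $k\Lambda^{1/3}L^{2/3}$ and $k^{3/2}L$ can be attained in polynomial time.

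Theorem 1 does not cover data-dependent rescaling of the columns. We have not treated several factors. The restriction $k\le p^{1/7}$ comes mainly from a uniform convergence step, and we do not claim that it is sharp.

## References

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Trans. Inform. Theory* 64.

Berthet, Q. and Rigollet, P. (2013). Optimal detection of sparse principal components in high dimension. *Ann. Statist.* 41.

Ćevid, D., Bühlmann, P. and Meinshausen, N. (2020). Spectral deconfounding via perturbed sparse linear models. *J. Mach. Learn. Res.* 21.

Chen, Z., Li, J., Tian, K. and Zhu, Y. (2026). Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.

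Fan, J., Ke, Y. and Wang, K. (2020). Factor-adjusted regularized model selection. *J. Econometrics* 216.

Goldberg, P. and Jerrum, M. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.

Han, X., Fang, E. X. and Tang, C. Y. (2021). Pre-processing with orthogonal decompositions for high-dimensional explanatory variables. arXiv:2106.09071.

Javanmard, A. and Montanari, A. (2013). Model selection for high-dimensional regression under the generalized irrepresentability condition. arXiv:1305.0355.

Jia, J. and Rohe, K. (2015). Preconditioning the Lasso for sign consistency. *Electron. J. Stat.* 9.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. arXiv:2106.09207.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. arXiv:2402.15409.

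Nouraie, M. and Muller, S. (2026). Decorrelation before variable selection: left and right transforms and their trade-off. arXiv:2611.20420.

Onatski, A., Moreira, M. and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. *Ann. Statist.* 41.

Raskutti, G., Wainwright, M. and Yu, B. (2010). Restricted eigenvalue properties for correlated Gaussian designs. *J. Mach. Learn. Res.* 11.

Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.

Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. *J. R. Stat. Soc. B* 58.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wainwright, M. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory* 55.

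Wang, X., Dunson, D. and Leng, C. (2016). DECOrrelated feature space partitioning for distributed sparse regression. *NeurIPS* 29.

Wauthier, F., Jojic, N. and Jordan, M. (2013). A comparative framework for preconditioned Lasso algorithms. *NeurIPS* 26.

Xue, F. and Qu, A. (2017). Semi-standard partial covariance variable selection when irrepresentable conditions fail. arXiv:1709.04840.

Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *J. Mach. Learn. Res.* 7.

## Appendix

We use the following standard results. "With high probability" means with probability $1-o(1)$.

**(F1)** Let $(\xi_i,\xi_i^*)$, $i\le n$, be i.i.d. centered Gaussian pairs with unit variances. Then
$$P\Big(\Big|\sum_i(\xi_i\xi_i^*-E\xi_i\xi_i^*)\Big|>x\Big)\le2\exp\{-\min(x^2/n,x)/C\}.$$
This is Bernstein's inequality (Vershynin, 2018, Section 2.8).

**(F2)** If $K$ has $m$ independent $N(0,d_jI_n)$ columns with $d_j\le2$, then $\|KK'-EKK'\|\le C(\sqrt{nm}+n)$ with probability at least $1-2e^{-n}$. The Gram matrix of $n\ge Ck$ i.i.d. $N(0,M)$ vectors in $\mathbb R^k$ is at least $nM/2$ with probability at least $1-2e^{-n/C}$. Both follow from Bernstein's inequality and a net (Vershynin, 2018, Section 4.6).

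**(F3)** For a class of sets of VC dimension $v$ and $N$ i.i.d. points, the expected largest difference between empirical and true probabilities is at most $C\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23). If the class has $m$ real parameters and membership is determined by three polynomial inequalities of degree at most $D$, then $v\le Cm\log(2D)$ (Goldberg and Jerrum, 1995, Theorem 2.2).

**(F4)** Suppose a probability measure on a sphere has density proportional to $e^{-\Phi}$, and $\mathrm{Ric}+\nabla^2\Phi\ge\kappa>0$. Then $\operatorname{var}(g)\le\kappa^{-1}E\|\nabla g\|^2$ for smooth $g$ (Bakry et al., 2014, Proposition 4.8.1).

## A. Proof of Theorem 1

### A.1 The terms $kL$ and $k^2$

**Lemma 1.** *There are a design in $\mathcal F_1(\ell)$ and a set $S$ of size $k$ such that every rule satisfies the following. If $n\le kL/4$, then $P(\mathrm{IC}_{\mathbf 1}\le1)=o(1)$. If $n\le k^2$, then $P(\mathrm{IC}\le1)\le4\sqrt n/k+o(1)$.*

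**Proof.** Let $b_j=1$ for $\lceil p/2\rceil$ indices and $b_j=0$ otherwise. Choose $S$ among the indices with zero loading, and let $J$ be the rest of those indices, so that $|J|\ge p/3$.

Half-spaces have VC dimension $n+1$, and $\sqrt{n/p}=o(p^{-1/3})$. By (F3), with high probability the empirical measure of $(x_j)_{j\in J}$ is within $p^{-1/3}$ of $N(0,I_n)$ on every half-space. The normal tail at $\sqrt{L/2}$ is $p^{-1/4+o(1)}$, and the two-sided tail at $1$ exceeds $0.3$. Hence, for all $u\ne0$,
$$\max_{j\in J}x_j'u>\sqrt{L/2}\,\|u\|,\qquad \frac1{|J|}\sum_{j\in J}|x_j'u|\ge\frac{\|u\|}4 .$$

Suppose $X_S'WX_S$ is invertible, and put $U=WX_S(X_S'WX_S)^{-1}$. Then $X_S'U=I$ and $a_j=U'x_j$.

For the first claim, $k\le\|U\mathbf 1\|\,\|X_S\mathbf 1\|$. The variable $\|X_S\mathbf 1\|^2\sim k\chi_n^2$ is at most $k^2L/2$ with high probability. Then $\|U\mathbf 1\|\ge\sqrt{2/L}$, and so $\mathrm{IC}_{\mathbf 1}>1$.

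For the second claim, column $i$ of $U$ has norm at least $1/\|x_i\|$. Therefore
$$\mathrm{IC}\ge\frac14\sum_{i\in S}\frac1{\|x_i\|}\ge\frac{k^2}{4\sum_{i\in S}\|x_i\|}.$$
Since $E\|x_i\|\le\sqrt n$, Markov's inequality completes the proof. ∎

By Lemma 1, after a change of $c$, both statements about the irrepresentable constants reduce to bounding $P(\mathrm{IC}_{\mathbf 1}\le1)$ when
$$kL/4<n\le ch. \tag{4}$$
We assume (4) from now on. It implies $n\to\infty$ and $n=o(p)$, and also $k\ge2$ when $c$ is small.

### A.2 The prior

We choose a large constant $A$, then a small constant $\delta$, and then $c$. Set
$$\mu=\Big(\frac{\delta L}{nk}\Big)^{1/4},\qquad \tau=\frac A{k\mu},\qquad \eta=\frac{4\ell}p .$$
Then $\tau^4=A^4n/(\delta k^3L)$ and $p\eta^2=16/\Lambda$. For small $c$, (4) gives
$$k\mu^2\le1,\qquad \tau^2\le\tfrac12,\qquad n\mu^2\tau^2\le\delta L,\qquad np\eta^2\le\delta, \tag{5}$$
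and
$$p\eta^2n^2\tau^4\le\delta L\ \text{ for }\mathcal F(\ell),\qquad n\tau^4\le\delta L\ \text{ for }\mathcal F_1(\ell). \tag{6}$$

Reserve $p_R=\lceil p/2\rceil$ columns, forming a matrix $R$, and give them loadings $b_R\sim N(0,\eta I)$. From the other columns form as many disjoint blocks $V_1,\dots,V_N$ as possible, each consisting of $k+1$ groups of $m=\lceil p^{1/5}\rceil$ columns. Then $N\ge p^{23/35}/10$ for large $p$. Since $n\le p^{2/7}L$,
$$n^2\log(2k)/N=o(1). \tag{7}$$

Choose a block $t$ uniformly, and choose one position uniformly in each of its groups. Call this choice of positions $\omega$. The first $k$ chosen columns form $S$ and have loading $\mu$. The last, $j$, has loading $\tau$. All other loadings outside $R$ are zero. All idiosyncratic variances equal one, except that $d_j=1-\tau^2$ for the class $\mathcal F(\ell)$.

Since $\eta\le p^{-1/2}$, with high probability $\ell\le\|b_R\|^2\le3\ell$ and $\|b_R\|_\infty\le1$. The design then belongs to the class.

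Let $Q$ be the joint law of $(\omega,V,R)$, where $V=V_t$. The columns outside $V$ and $R$ are independent standard Gaussian vectors. Let $P_0$ be the law under which $(V,R)$ has i.i.d. standard normal entries.

**Lemma 2.** *The law of $(V,R)$ under $Q$ is within total variation distance $C\sqrt\delta+o(1)$ of $P_0$.*

**Proof.** Restrict $Q$ to the event $\|f\|^2\le2n$, and let $\mathcal L$ be the resulting sub-probability density of $(V,R)$ with respect to $P_0$. Then $E_0\mathcal L=1-o(1)$, so it suffices to prove $E_0\mathcal L^2\le1+C\delta+o(1)$.

Take an independent copy $(\tilde f,\tilde\omega,\tilde b_R)$ of $(f,\omega,b_R)$. Put $y=f'\tilde f$, $O=|S\cap\tilde S|$ and $\iota=1\{j=\tilde j\}$. Let $\mathcal G$ be the event that $\|f\|^2$ and $\|\tilde f\|^2$ are at most $2n$. Integrating column by column gives
$$E_0\mathcal L^2=E\big[1_{\mathcal G}\exp(y\,b_R'\tilde b_R+\mu^2Oy)\,\kappa(f,\tilde f)^\iota\big],\qquad \kappa(f,\tilde f)=\int\frac{\phi(x\mid f)\phi(x\mid\tilde f)}{\phi(x)}\,dx .$$
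Here $\phi$ is the $N(0,I_n)$ density and $\phi(\cdot\mid f)$ is the $N(\tau f,d_jI_n)$ density. On $\mathcal G$ we have $\eta^2y^2\le4\delta n/p\le1/2$. Averaging over $b_R$ and $\tilde b_R$ therefore produces the factor
$$(1-\eta^2y^2)^{-p_R/2}\le\exp(p\eta^2y^2).$$

For $\mathcal F_1(\ell)$ we have $\kappa=\exp(\tau^2y)$, and we set $\xi=y$.

For $\mathcal F(\ell)$ we have $\phi(f)\phi(x\mid f)=\phi(x)\phi(f\mid x)$. Hence $\phi(f)\phi(\tilde f)\kappa(f,\tilde f)$ is the density of two standard Gaussian vectors with cross-covariance $\tau^2I_n$. When $\iota=1$, we absorb $\kappa$ into the law of $(f,\tilde f)$ in this way. We set $\xi=y-\iota\tau^2n$.

In every case, given $(\omega,\tilde\omega)$, the variable $\xi$ is a centered sum as in (F1), and $|\xi|\le3n$ on $\mathcal G$. So there is an absolute constant $c_0>0$ with
$$E\big[1_{\mathcal G}\exp(3c_0\xi^2/n)\mid\omega,\tilde\omega\big]\le2 .$$

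The remaining exponent is $p\eta^2y^2+\mu^2Oy$, plus $\iota\tau^2y$ for $\mathcal F_1(\ell)$. For $\mathcal F(\ell)$, substitute $y=\xi+\iota\tau^2n$ and use $y^2\le2\xi^2+2\iota\tau^4n^2$. In both classes, bound each term linear in $\xi$ by $x\xi\le c_0\xi^2/n+nx^2/(4c_0)$. By (5), (6) and $n\mu^4O^2\le\delta LO$, for $\delta\le c_0$ the exponent is at most
$$3c_0\xi^2/n+C\delta L(O+\iota).$$
If $O+\iota=0$, it is at most $\delta\xi^2/n$, and Jensen's inequality bounds the conditional expectation by $2^{\delta/(3c_0)}$.

Since $O+\iota\sim\mathrm{Bin}(k+1,1/m)$, we obtain
$$E_0\mathcal L^2\le2^{\delta/(3c_0)}+2\big\{(1+p^{C\delta}/m)^{k+1}-1\big\}.$$
The last term is $o(1)$ when $C\delta\le1/35$, because $k/m\le p^{-2/35}$. ∎

### A.3 Rules that see only the diffuse part

For a fixed matrix $W\succeq0$, let $\mathcal I_W$ be the set of pairs $(\omega,V)$ for which $X_S'WX_S$ is invertible and $|\mathbf 1'a_j|\le1$. Here $X_S$ and $x_j$ are the columns of $V$ chosen by $\omega$.

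**Lemma 3.** $E_Q\big[\sup_{W\succeq0}Q(\mathcal I_W\mid R)\big]\le CA^{-1/6}+o(1)$.

**Proof.** Conditioning also on $\varrho=\|f\|$ can only increase the expected supremum. Expand $R=fb_R'+K_R$ and use (F2) and (5). With high probability, $n/2\le\varrho^2\le2n$ and
$$\eta\|RR'-p_RI\|\le C\eta\big(n\ell+n\sqrt\ell+\sqrt{np}\big)\le C\sqrt\delta\le10^{-3}.$$
Fix such $(R,\varrho)$. All expectations below are conditional on it.

*Step 1: the conditional law of $f$.* Given $f$, the columns of $R$ are i.i.d. $N(0,I+\eta ff')$. On the sphere of radius $\varrho$, the vector $f$ therefore has density proportional to $\exp(f'\Delta f/2)$, where
$$\Delta=\frac{\eta(RR'-p_RI)}{1+\eta\varrho^2},\qquad\|\Delta\|\le10^{-3}.$$
The Ricci curvature is $(n-2)/\varrho^2$, and the spherical Hessian of $f'\Delta f/2$ has norm at most $2\|\Delta\|$. So (F4) holds with constant $1/4$.

By symmetry $Ef=0$, and hence $\Gamma:=Eff'\preceq4I$. In an eigenbasis of $\Delta$, the matrix $\Gamma$ is diagonal by sign symmetry, and (F4) gives $Ef_i^4\le16+64=80$. Integration by parts along rotations of the $(i,i')$ plane gives
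$$\Gamma_{ii}-\Gamma_{i'i'}=(\Delta_{ii}-\Delta_{i'i'})\,Ef_i^2f_{i'}^2 .$$
The diagonal entries of $\Gamma$ thus differ by at most $0.16$. Their average is at least $1/2$, so
$$I/4\preceq\Gamma\preceq4I. \tag{8}$$

*Step 2: reduction to two columns.* Complete $\mathbf 1/\sqrt k$ to an orthonormal basis of $\mathbb R^k$. In this basis $X_S$ becomes $(g,H)$, and
$$g=X_S\mathbf 1/\sqrt k=\sqrt k\mu f+z_1,\qquad x_j=\tau f+\sqrt{d_j}\,z_2 .$$
Here $z_1$, $z_2$ and the $k-1$ columns of $H$ are independent standard Gaussian vectors, independent of $f$.

Fix $W$ and condition on $H$. The event $\mathcal I_W$ is impossible unless $H'WH$ is invertible and the positive semidefinite matrix
$$W-WH(H'WH)^{-1}H'W$$
is nonzero. Let $\tilde W$ be this matrix divided by its trace. The number $\mathbf 1'a_j/\sqrt k$ is the coefficient of $g$ in the $W$-weighted regression of $x_j$ on $(g,H)$. Hence
$$\mathbf 1'a_j=\sqrt k\,\frac{\Theta}{g'\tilde Wg},\qquad\Theta:=x_j'\tilde Wg .$$
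By (5) and (8), $Eg'\tilde Wg\le5$, so $g'\tilde Wg\le A^{1/6}$ except with probability $5A^{-1/6}$. It remains to bound $P(|\Theta|\le A^{1/6}/\sqrt k)$. Put $w=\|\tilde W\|_F$.

*Step 3: the case $w^2\le A/k$.* Write
$$\Theta=\sqrt k\mu\tau\,f'\tilde Wf+\tau f'\tilde Wz_1+\sqrt{d_j}\,z_2'\tilde Wg .$$
By (8), $E\Theta\ge A/(4\sqrt k)$. The three terms are uncorrelated. By (F4), (5) and (8), their variances are at most $64w^2$, $4w^2$ and $5w^2$. Chebyshev's inequality bounds the probability by $C/A$.

*Step 4: the case $w^2>A/k$.* For $x>0$,
$$E\big[\exp(-x\|\tilde Wg\|^2)\mid f\big]\le\det(I+2x\tilde W^2)^{-1/2}\le(2xw^2)^{-1/2}.$$
Taking $x=A^{1/3}/w^2$ shows that $\|\tilde Wg\|>A^{-1/6}w$ except with probability $CA^{-1/6}$. On that event, given $(f,z_1)$, the variable $\Theta$ is normal with standard deviation at least $A^{1/3}/\sqrt{2k}$. The probability is again at most $CA^{-1/6}$. ∎

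### A.4 Rules that see the whole design

Let $Q^\circ$ be the law under which $(V,R)\sim P_0$ and $\omega$ is drawn from $Q(\cdot\mid V,R)$. By Lemma 2, $Q$ and $Q^\circ$ are at total variation distance $\Delta_0\le C\sqrt\delta+o(1)$.

The event $\mathrm{IC}_{\mathbf 1}(W)\le1$ implies $(\omega,V_t)\in\mathcal I_W$. Replacing $Q$ by $Q^\circ$ changes the probability of the latter event by at most $\Delta_0$. After this replacement, $X$ has i.i.d. standard normal entries and is independent of $t$.

We may then draw $\omega_t\sim Q(\cdot\mid V_t,R)$ independently for every block before choosing $t$. Given $R$, the pairs $(\omega_t,V_t)$ are i.i.d. with law $Q^\circ(\cdot\mid R)$. Under the prior, every rule therefore satisfies
$$P(\mathrm{IC}_{\mathbf 1}\le1)\le\Delta_0+E\sup_{W\succeq0}\frac1N\sum_{t=1}^N1\{(\omega_t,V_t)\in\mathcal I_W\}.$$

With $G=X_S'WX_S$, membership in $\mathcal I_W$ means
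$$\det G>0\quad\text{and}\quad\pm\mathbf 1'\operatorname{adj}(G)X_S'Wx_j\le\det G .$$
These are three polynomial inequalities of degree at most $3k$ in $(W,X_S,x_j)$. The class $\{\mathcal I_W\}$ thus has VC dimension at most $Cn^2\log(2k)$. By (F3) and (7), the expected supremum above is at most $E_{Q^\circ}\sup_WQ^\circ(\mathcal I_W\mid R)+o(1)$.

Let $\pi$ and $\pi^\circ$ be the joint densities of $Q$ and $Q^\circ$. For each $R$,
$$\sup_W\int_{\mathcal I_W}\pi^\circ(\cdot,R)\le\sup_W\int_{\mathcal I_W}\pi(\cdot,R)+\int(\pi^\circ-\pi)_+(\cdot,R).$$
Integrating over $R$ and applying Lemma 3, we get
$$P(\mathrm{IC}_{\mathbf 1}\le1)\le CA^{-1/6}+C\sqrt\delta+o(1).$$
For suitable $A$ and $\delta$ and large $p$, this is at most $\alpha/2$. The prior lies in the class with high probability. Hence some fixed design in the class and some $S$ satisfy $P(\mathrm{IC}_{\mathbf 1}\le1)\le\alpha$.

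It remains to deduce the statement about the Lasso; this step does not use (4). Suppose (2) recovers the signs. The optimality conditions give $X_S'W(Y-X\hat\beta)=n\lambda\mathbf 1$. A nonzero $u\in\ker G$ would satisfy $WX_Su=0$ and hence $\mathbf 1'u=0$. A small move along $u$ would then give a second minimizer, so $G$ is invertible.

For each $j\notin S$, the optimality conditions now read
$$\Big|\mathbf 1'a_j+\frac1{n\lambda}x_j'(W-WX_SG^{-1}X_S'W)\varepsilon\Big|\le1 .$$
Condition on $(X,W)$ and suppose $|\mathbf 1'a_j|>1$ for some $j$. With probability at least $1/2$, the noise term is zero or has the sign of $\mathbf 1'a_j$. The inequality then fails for every $\lambda>0$. This proves Theorem 1. ∎

## B. Proof of Theorem 2

Put $\nu=\sqrt{L/n}$, so that $k\nu^2\le1/C_1$. The constants $C$ below do not depend on $C_1$, which is chosen large. By construction,
$$|T|\le5q,\qquad\sum_jt_j\le10q,\qquad1\le t_j\le10\sqrt q\quad(j\in T). \tag{9}$$

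### B.1 The processed design

Write $I-P_Z=UU'$, where $U$ has $n_1=n-2n_0-|T|\ge n/3$ orthonormal columns. Let $\tilde X=U'X$.

**Lemma 4.** *Given the pilot samples and $Z$, the rows of $\tilde X$ are i.i.d. $N(0,M)$, where $M$ depends only on $(b,d,t)$ and $M_{jj}\le3$. For every set $S$ and every $j\notin S$,*
$$M_{SS}^{-1}\preceq\operatorname{diag}(2+t_i)_{i\in S},\qquad \|M_{SS}^{-1}M_{Sj}\|_1\le\frac{12\,|b_j|\,\|b_S\|_1}{(1+t_j)(1+\|b_{S\cup T}\|^2)}. \tag{10}$$

**Proof.** Take one row $x$ outside the pilot samples, with scalar factor $f$. Let $z=(x_i+t_i^{-1/2}\gamma_i)_{i\in T}$ be the corresponding part of $Z$, and put $M=\operatorname{cov}(x\mid z)\preceq\Sigma$. The conditional mean of $x$ is linear in $z$, so $U'$ annihilates the matrix of conditional means. It also annihilates the pilot rows. This proves the first assertion.

Given $(f,z)$, the coordinates $x_i$ are independent with variances $\tilde d_i=d_i/(1+d_it_i)$. The coefficient of $f$ in their means is $c_i=b_i/(1+d_it_i)$. Also $v:=\operatorname{var}(f\mid z)$ satisfies
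$$v^{-1}=1+\sum_i\frac{b_i^2t_i}{1+d_it_i}.$$
Hence $M=\operatorname{diag}(\tilde d_i)+vcc'$, which gives the first bound in (10).

By the Sherman–Morrison formula,
$$M_{SS}^{-1}M_{Sj}=\frac{c_j\,(b_i/d_i)_{i\in S}}{1+\sum_{i\in S}b_i^2/d_i+\sum_{i\notin S}b_i^2t_i/(1+d_it_i)} .$$
Since $t_i\ge1$ on $T$, the denominator is at least $(1+\|b_{S\cup T}\|^2)/3$. The second bound follows from $d_i\ge1/2$. ∎

### B.2 The scores

**Lemma 5.** *With high probability, $\|M_{SS}^{-1}M_{Sj}\|_1\le1/4$ for all $S$ with $|S|\le k$ and all $j\notin S$.*

**Proof.** For any one score and any $j$, the definition of the weights implies that
$$\text{either}\quad\psi_j\le(1+t_j)\bar\psi,\quad\text{or}\quad j\in T\text{ and }t_j\ge\sqrt q. \tag{11}$$
Say that a score has *resolution* $\rho$ if, for some $\kappa>0$,
$$|b_j|/4-\rho\le\psi_j/\kappa\le4|b_j|+\rho\qquad\text{for all }j .$$
Such a score satisfies $\bar\psi/\kappa\le4\|b_T\|/\sqrt q+\rho$. Both alternatives in (11) then give
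$$\frac{|b_j|}{1+t_j}\le\frac{16\|b_T\|}{\sqrt q}+8\rho .$$

Let $B$ be the sum of the $k$ largest values of $|b_i|$. Since $\|b_S\|_1\le\min(B,\sqrt k\|b_S\|)$, (10) yields
$$\|M_{SS}^{-1}M_{Sj}\|_1\le192\sqrt{k/q}+96\rho\min(B,\sqrt k).$$
The first term is below $0.1$. It is therefore enough to find a score with
$$\rho\min(B,\sqrt k)\le10^{-3}. \tag{12}$$

Put $B_0^2=64+C_0k^{3/2}\nu$, with the absolute constant $C_0$ fixed in case (b). The five cases below cover all possibilities. Each estimate holds with high probability for all $j$, by a union bound. We use that every entry of $\hat\Sigma-\Sigma$ is at most $C\nu$ in absolute value, by (F1). In cases (a) and (c) we have $\Lambda\le k^3L$, so $\ell^2\ge p^{4/7}/L\to\infty$ and $\|b_{-j}\|^2\ge\|b\|^2/2$.

*(a) $h=\Lambda$.* Let $f$ be the factor vector of the first pilot sample; we may assume $n_0/2\le\|f\|^2\le2n_0$. By (F2),
$$\Big\|\hat X_{-j}\hat X_{-j}'-\sum_{i\ne j}d_iI-\|b_{-j}\|^2ff'\Big\|\le C\big(n\|b\|+\sqrt{np}\big).$$
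Comparing the Rayleigh quotients at $v_j$ and $f/\|f\|$ gives
$$(v_j'f)^2\ge\|f\|^2-Cn\big(\ell^{-1/2}+\sqrt{\Lambda/n}\big)\ge n_0/4 .$$
The vector $v_j$ is independent of the idiosyncratic part of $\hat x_j$, which therefore contributes at most $C\nu$ to $\psi_j$. Score 1 has resolution $C\nu$, and (12) holds.

*(b) $B\ge B_0$.* There are at most $(2p)^k$ vectors $\zeta$ in the search, and each has $\zeta'\Sigma\zeta\le2k+B^2$. By (F1), the objective is uniformly within $C\sqrt k\,\nu(k+B^2)$ of its expectation
$$(\zeta'b)^2-\sum_i\zeta_i^2b_i^2 .$$
The last sum lies in $[0,B]$. For large $C_0$ and $C_1$ it follows that
$$(\hat\zeta'b)^2\ge B^2-B-C\sqrt k\,\nu(k+B^2)\ge B^2/2 .$$
Since $B\ge8$, the number $\kappa_j=|\sum_{i\ne j}b_i\hat\zeta_i|$ lies in $[B/2,B]$.

The second pilot sample is independent of $\hat\zeta$, so Score 2 satisfies $|\psi_j-\kappa_j|b_j||\le C\nu\sqrt{k+B^2}$. Its resolution is $\rho=C\nu\sqrt{k+B^2}/B$. Then $\rho\min(B,\sqrt k)\le C\sqrt k\,\nu$, and (12) holds.

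*(c) $B<B_0$, the class is $\mathcal F(\ell)$, and $h=k\Lambda^{1/3}L^{2/3}$.* Condition on the factor and on $x_j$. The off-diagonal parts of row $j$ of $\hat\Sigma$ and $\check\Sigma$ have the form $m_1b_{-j}+\xi_1$ and $m_2b_{-j}+\xi_2$, where $\xi_1,\xi_2$ are independent centered Gaussian vectors. By (F1), we may assume that $m_1$ and $m_2$ are within $C\nu$ of $b_j$, and that both covariances are at most $(C/n)I$.

Gaussian tail bounds give $|b_{-j}'\xi_i|\le C\nu\|b\|$ and $|\xi_1'\xi_2|\le C\sqrt{pL}/n$. Using also $C|b_j|\nu\le b_j^2/4+C^2\nu^2$, we obtain
$$\frac{b_j^2}4-\rho^2\le\frac1{\|b\|^2}\sum_{i\ne j}\hat\Sigma_{ji}\check\Sigma_{ji}\le2b_j^2+\rho^2,\qquad\rho^2=C\Big(\nu^2+\frac{\sqrt{\Lambda L}}n\Big).$$
So Score 3 has resolution $\rho$. From $n\ge C_1h$ and $\Lambda\le k^3L$,
$$\frac{\sqrt{\Lambda L}}n\le\frac1{C_1},\qquad\frac{\sqrt{\Lambda L}}n\,k^{3/2}\nu=\Big(\frac hn\Big)^{3/2}\le\frac1{C_1}.$$
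Also $\nu^2(1+k^{3/2}\nu)\le2/C_1$. Hence $\rho^2B_0^2\le C/C_1$, and (12) holds.

*(d) $B<B_0$, the class is $\mathcal F_1(\ell)$, and $h=k^{3/2}L$.* Here $|\hat\Sigma_{jj}-1-b_j^2|\le C\nu$, so Score 4 has resolution $\rho=C\sqrt\nu$. Then
$$\rho^2B_0^2\le C(\nu+k^{3/2}\nu^2)\le C/\sqrt{C_1},$$
and (12) holds.

*(e) $h=k^2L$.* Now $k\nu\le C_1^{-1/2}$. Let $B_j\in[B-1,B]$ be the sum of the $k$ largest $|b_i|$ with $i\ne j$. Score 5 satisfies $|\psi_j-B_j|b_j||\le Ck\nu$. If $B\ge2$, its resolution is $Ck\nu/B$, and (12) holds.

If $B<2$, we argue directly. For $j\notin S$ we have $|b_j|\|b_S\|_1\le\psi_j+Ck\nu$, and $\bar\psi\le2\|b_T\|/\sqrt q+Ck\nu$. Both alternatives in (11) give
$$\frac{|b_j|\,\|b_S\|_1}{1+t_j}\le\frac{2\|b_T\|}{\sqrt q}+Ck\nu .$$
By (10), $\|M_{SS}^{-1}M_{Sj}\|_1\le12/\sqrt q+Ck\nu\le1/4$. ∎

### B.3 The Lasso on the processed design

We follow the primal–dual witness argument of Wainwright (2009). Condition on $Z$ and on pilot samples for which the conclusion of Lemma 5 holds.

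Put $G=\tilde X_S'\tilde X_S$ and $D=\operatorname{diag}(2+t_i)_{i\in S}$. By (9), $\operatorname{tr}D\le Ck$. By (F2) and (10), with high probability $G\succeq(n/6)D^{-1}$.

Let $\bar a_j=M_{SS}^{-1}M_{Sj}$ and write $\tilde x_j=\tilde X_S\bar a_j+r_j$. The vector $r_j$ is independent of $\tilde X_S$, and its entries are i.i.d. centered normal with variance at most $3$. Given $\tilde X_S$, the vector $a_j-\bar a_j=G^{-1}\tilde X_S'r_j$ is centered Gaussian with covariance at most $(18/n)D$. With high probability, for all $j\notin S$,
$$|s'(a_j-\bar a_j)|\le C\nu\sqrt{\operatorname{tr}D}\le C\sqrt k\,\nu,$$
$$\|a_j-\bar a_j\|_1\le\sqrt{\operatorname{tr}D}\ \|D^{-1/2}(a_j-\bar a_j)\|\le C\sqrt{k(k+L)/n}.$$
Together with Lemma 5, these prove (i) and (ii).

For $i\in S$, let $a_i^-$ be the coefficient vector in the regression of $\tilde x_i$ on $\tilde X_{S\setminus\{i\}}$. Lemma 5 also covers the set $S\setminus\{i\}$, so the same argument gives $|s_{-i}'a_i^-|\le1/2$ for all $i\in S$, with high probability. Block inversion then yields
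$$|(G^{-1}s)_i|=(G^{-1})_{ii}\,|s_i-s_{-i}'a_i^-|\le C(1+t_i)/n .$$

Let $\tilde\varepsilon=U'\varepsilon$, which is $N(0,\sigma^2I_{n_1})$ and independent of $\tilde X$. Define a vector $\hat\beta$ supported on $S$ by
$$\hat\beta_S=\beta_S+G^{-1}(\tilde X_S'\tilde\varepsilon-n\lambda s).$$
Its residual $e=U'Y-\tilde X\hat\beta$ satisfies $\tilde X_S'e=n\lambda s$. For $j\notin S$,
$$\frac{\tilde x_j'e}{n\lambda}=s'a_j+\frac{r_j'(I-\tilde X_SG^{-1}\tilde X_S')\tilde\varepsilon}{n\lambda}.$$
With high probability, the last term is at most $C\sigma\nu/\lambda$ in absolute value for all $j$. This is at most $1/4$ when $C_2$ is large, so $|\tilde x_j'e|<n\lambda$.

Finally, given $\tilde X_S$, the variable $(G^{-1}\tilde X_S'\tilde\varepsilon)_i$ is centered normal with variance at most $C\sigma^2(1+t_i)/n$. With high probability, for all $i\in S$,
$$|\hat\beta_i-\beta_i|\le C(1+t_i)\sigma\nu\le C\sigma\sqrt{kL/n}.$$
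For large $C_3$, the vector $\hat\beta_S$ has signs $s$, so $\hat\beta$ satisfies the optimality conditions of (2). The inequalities outside $S$ are strict and $G$ is invertible, so $\hat\beta$ is the unique minimizer. This proves (iii). ∎
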